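\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Theorem}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Patch and Count: A Short Proof of Bounds on Algorithmic
Collective Action with Multiple Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of users can teach a classifier to associate a signal with a chosen
label, even while a second group also edits the training data. Karan, Kalle,
Vincent and Sundaram gave a lower bound on the success rate of such a group. We
derive their bound from one chain of two inequalities: overwrite the classifier
with the target label wherever the signal fails, and count the accuracy gained
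on each group. The threshold on collective size, the likelihood ratios and the
Markov-type step of earlier proofs all disappear. One qualification is
unavoidable. If $\epsilon$-suboptimality is read literally as total variation
distance, the bound is false for every $0<\epsilon<1/2$, as we show by example.
We prove it, with its exact constants and for all $0\le\epsilon<1/2$, under the
margin condition that the original proof actually uses. Under the literal
definition, the same count gives a sharp replacement.
\end{abstract}

\section{Introduction}

Platforms train their models on data supplied by users, so users who edit their
data together can influence what is learned. Hardt, Mazumdar, Mendler-D\"unner
and Zrnic \cite{HMMZ23} quantified this influence for one collective that plants
a signal, such as a watermark, and pairs it with a target label. In practice,
some members carry out the plan incorrectly, and other collectives pursue plans
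of their own.

Karan, Kalle, Vincent and Sundaram \cite{KKVS25} model both effects by adding a
component to the training mixture. Their main result, Theorem~3 of that paper,
bounds the failure rate by a sum of one term for the base population and one for
the new component. The proof finds, at each input, a collective size large
enough to win there. It then estimates how often this threshold is met.

Here we start from the set of inputs where the collective actually loses, and
patch the classifier to output the target label on that set. The patch corrects
every collective member in the set. Its cost to any other group is limited by
that group's suboptimality gap. A nearly optimal classifier cannot be improved
much, so few members can be in the set. This observation has two uses.

\begin{description}[style=unboxed,leftmargin=.25cm]
\item[A short proof of the bound:] Writing the observation as an inequality
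proves the bound of \cite{KKVS25}, with no auxiliary lemma and no separate case
for exact classifiers (Theorem~\ref{thm:label}). The same inequality handles
feature-only strategies and any number of groups.

\item[The hypothesis that the bound needs:] The printed constants are correct
under a margin condition, which \cite{KKVS25} infers from a total variation
assumption. For $\epsilon>0$ that inference fails, and so does the bound under
that assumption alone. We give a counterexample and prove sharp bounds that do
hold under total variation.
\end{description}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the
bounds, and Section~\ref{sec:tv} treats total variation. The complete proof of
the main theorem is Appendix~\ref{app:label}. It depends on no other result.

\section{Related Work}

The model and the single-collective bound are due to \cite{HMMZ23}, whose proof
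strategy \cite{KKVS25} follows. The closest other work is by Battiloro et al.\
\cite{BGN25}. They treat several collectives under conditional total variation,
using the correct margin $2\epsilon$. Their proof also derives a pointwise
threshold and integrates likelihood ratios. Gauthier, Bach and Jordan
\cite{GBJ25} give finite-sample guarantees expressed through pointwise margins,
and Battiloro et al.\ \cite{BGR26} extend these to several collectives. The
latter paper already associates the constant $\epsilon/(1-\epsilon)$ with a
contamination model and $2\epsilon$ with total variation. We claim no priority
for that distinction.

Comparing a decision rule with a competitor on the set where they disagree is a
classical device. It underlies the Neyman--Pearson lemma and the usual
excess-risk bounds for plug-in classifiers \cite[Chapter~2]{DGL96}. In the study
of backdoor attacks, Wang et al.\ \cite{Wan23} bound the error on triggered
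inputs in terms of the risk on the poisoned mixture. What we add is the
observation that one such comparison gives the collective action bounds with
their exact constants.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{KKVS25}, with the shortened notation listed in
Appendix~\ref{app:notation}.

\subsection{Collective Action with Two Distributions}

Let $\cX$ be a finite or countable feature space, $\cY$ a finite label set, and
$\cP_0$ the base distribution on $\cX\times\cY$. For a distribution $\cQ$ and
$A\subseteq\cX$, write $\cQ(A)$ for $\cQ(A\times\cY)$.

A collective of mass $\alpha_1>0$ chooses a signal $g:\cX\to\cX$ and a target
label $y^*$. Its signal set is $\cX_1=g(\cX)$, and its edited data have
distribution $\cP_1$. Under the \emph{feature-label} strategy, $\cP_1$ is the law
of $(g(x),y^*)$ for $x\sim\cP_0$. A second group of mass $\alpha_2$ contributes
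an arbitrary distribution $\cP_2$. With $\alpha=\alpha_1+\alpha_2$ and
$\alpha_0=1-\alpha$, the firm trains a classifier $f:\cX\to\cY$ on
\[
\cP=\alpha_0\cP_0+\alpha_1\cP_1+\alpha_2\cP_2 .
\]
The success rate and the suboptimality gaps are
\[
S=\Pr_{x\sim\cP_0}[f(g(x))=y^*],\qquad
\Delta_j=\sup_{x\in\cX_1,\ \cP_j(x)>0}
\Big(\max_{y}\cP_j(y\mid x)-\cP_j(y^*\mid x)\Big),
\]
where an empty supremum is $0$. Including inputs of probability zero, under any
convention, could only increase $\Delta_j$ and weaken the bounds.

Theorem~3 of \cite{KKVS25} asserts that, against an $\epsilon$-suboptimal
classifier, the feature-label strategy achieves
\begin{equation}\label{eq:source}
S\ \ge\ 1-\frac{\alpha_2}{\alpha_1}\,\cP_2(\cX_1)\,
\frac{(1-\epsilon)\Delta_2+\epsilon}{1-2\epsilon}
-\frac{1-\alpha}{\alpha_1}\,\cP_0(\cX_1)\,
\frac{(1-\epsilon)\Delta_0+\epsilon}{1-2\epsilon}.
\end{equation}
Throughout, $0\le\epsilon<1/2$, so that the denominators are positive.

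\subsection{Suboptimal Classifiers}\label{sec:subopt}

In \cite{KKVS25}, $f$ is called $\epsilon$-suboptimal if $f(x)$ maximizes
$\cP'(\cdot\mid x)$ for some $\cP'$ within total variation distance $\epsilon$
of the training distribution. Their proof uses this assumption once, to assert
that $\cP'$ ranks $y^*$ strictly above $y$ at $x$ whenever
$\cP(y^*\mid x)>\cP(y\mid x)+\epsilon/(1-\epsilon)$. We need only the case
$y=f(x)$ of that assertion.

Say that $f$ has \emph{slack} $\eta$ if
\begin{equation}\label{eq:slack}
\cP(y^*\mid x)-\cP(f(x)\mid x)\le\eta
\qquad\text{for all $x\in\cX_1$ with $\cP(x)>0$.}
\end{equation}
The assertion above implies slack $\epsilon/(1-\epsilon)$. So does each of the
following conditions.
\begin{itemize}
\item $f$ is Bayes optimal for $\cP$. The left side of \eqref{eq:slack} is then
at most $0$.
\item $f(x)$ maximizes $(1-\epsilon)\cP(\cdot\mid x)+\epsilon R_x$ for some label
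distribution $R_x$. Then $1-\epsilon$ times the left side is at most
$\epsilon R_x(f(x))\le\epsilon$.
\item $f(x)$ maximizes a vector within $\ell_1$ distance $\epsilon$ of
$\cP(\cdot\mid x)$. The left side is then at most $\epsilon$.
\end{itemize}
Total variation distance, $TV(\cQ,\cQ')=\sup_E|\cQ(E)-\cQ'(E)|$, is half the
$\ell_1$ distance. A bound of $\epsilon$ on it does not give slack
$\epsilon/(1-\epsilon)$; see Section~\ref{sec:tv}.

\section{Multiple Distributions and Bounds on Success}\label{sec:main}

Both theorems in this section come from computing, group by group, the accuracy
gained by the patch. We state them for two groups.
Appendix~\ref{app:many} allows any number.

The first is the main result (proof in Appendix~\ref{app:label}).

\begin{theorem}[Feature-label]\label{thm:label}
If the collective uses the feature-label strategy and $f$ has slack
$\eta\in[0,1)$, then
\[
S\ \ge\ 1-\sum_{j\ne1}\frac{\alpha_j}{\alpha_1}\,\cP_j(\cX_1)\,
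\frac{\Delta_j+\eta}{1-\eta}.
\]
For $\eta=\epsilon/(1-\epsilon)$, this is exactly \eqref{eq:source}.
\end{theorem}

Nothing is assumed about the other group, so we may exchange the indices $1$
and $2$.

\begin{corollary}
If the second group has $\alpha_2>0$ and uses a feature-label strategy, its
success obeys the same bound with the two groups exchanged. The gaps and the
slack are then taken with respect to its own signal set and target.
\end{corollary}

Under a \emph{feature-only} strategy, labels cannot be edited, and only members
whose label is $y^*$ apply $g$. The remaining members either move their features
outside $\cX_1$, as in \cite{GBJ25}, or keep their data, as in \cite{HMMZ23}. We
cover both versions (proof in Appendix~\ref{app:only}).

\begin{theorem}[Feature-only]\label{thm:only}
Suppose that $\cP_0(y^*\mid x)\ge p>0$ for all $x$, and that $f$ has slack
$\eta\in[0,1)$. If the remaining members move outside $\cX_1$, then
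\[
S\ \ge\ 1-\frac1p\sum_{j\ne1}\frac{\alpha_j}{\alpha_1}\,\cP_j(\cX_1)\,
\frac{\Delta_j+\eta}{1-\eta}.
\]
If they keep their data, the bound holds after subtracting the further term
$\frac{1-p}{p}\cdot\frac{1+\eta}{1-\eta}\,\cP_0(\cX_1)$.
\end{theorem}

The proof of \cite[Theorem~4]{KKVS25} takes $\cP_1(x,y)=0$ for $x\in\cX_1$ and
$y\ne y^*$, which is the first version. Theorem~\ref{thm:only} implies that
result once two algebraic slips in it are corrected. Appendix~\ref{app:only}
gives the details.

\section{Results under Total Variation}\label{sec:tv}

Let $f(x)$ maximize $\cP'(\cdot\mid x)$. There are two ways to require that
$\cP'$ be close to $\cP$. The \emph{joint} assumption, as worded in
\cite{KKVS25}, is $TV(\cP,\cP')\le\epsilon$. The \emph{conditional} assumption,
used in \cite{BGN25} and the revised arXiv version of \cite{HMMZ23}, is
$TV(\cP(\cdot\mid x),\cP'(\cdot\mid x))\le\epsilon$ on $\cX_1$. The results
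below are proved in Appendix~\ref{app:tv}.

\subsection{Failure of the Printed Bound}

At $\epsilon=0$ both assumptions give slack $0$, so Theorem~\ref{thm:label}
proves \eqref{eq:source} as stated. No proof can do so for larger $\epsilon$.

\begin{proposition}\label{prop:false}
For every $\epsilon\in(0,1/2)$, some instance satisfies both the joint and the
conditional assumption and violates \eqref{eq:source}.
\end{proposition}

For example, with $\epsilon=0.1$ and $\alpha_1=0.15$, our instance has $S=0$,
while \eqref{eq:source} claims $S\ge7/24$.

\subsection{Sharp Replacements}

\begin{proposition}\label{prop:tv}
The feature-label strategy achieves
\begin{align}
S&\ge1-\sum_{j\ne1}\frac{\alpha_j}{\alpha_1}\,\cP_j(\cX_1)\,
\frac{\Delta_j+2\epsilon}{1-2\epsilon}
&&\text{under the conditional assumption,}\label{eq:cond}\\
S&\ge1-\sum_{j\ne1}\frac{\alpha_j}{\alpha_1}\,\cP_j(\cX_1)\,\Delta_j
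-\frac{2\epsilon}{\alpha_1}
&&\text{under the joint assumption.}\label{eq:joint}
\end{align}
\end{proposition}

Bound \eqref{eq:cond} has the form of \cite[Theorem~1]{BGN25}, but allows an
arbitrary second distribution and keeps its gap.

\begin{proposition}\label{prop:sharp}
Fix the masses $\alpha_j$, gaps $\Delta_0,\Delta_2\in[0,1]$, and overlaps
$\cP_0(\cX_1)\in(0,1/2]$ and $\cP_2(\cX_1)\in(0,1]$. Each of the bounds in
Theorem~\ref{thm:label} and Proposition~\ref{prop:tv}, whenever it is
nonnegative, is attained by an instance with these parameters.
\end{proposition}

\section{Discussion}

\subsection{Comparison with Earlier Proofs}

The arguments in \cite[Appendix~C]{KKVS25} and \cite[Appendix~A]{BGN25} have four
stages.
\begin{enumerate}[nosep]
\item Expand the mixture at one input and compare the target with every rival
label.
\item Solve for a collective size that guarantees success at that input.
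\item Bound the indicator of this condition by a linear function of the ratios
$\cP_j(x)/\cP_1(x)$.
\item Average over $\cP_1$ and change measure to remove the ratios.
\end{enumerate}
Both papers repeat these stages for the feature-only strategy.

Our proof keeps the expansion of the mixture, but performs it once, on the whole
failure set, with $f(x)$ as the only rival. The failure rate then appears as one
of the terms, so stages 2--4 are not needed. The constants also become easy to
read. Per unit of mass on the failure set, the collective gains $1-\eta$ more
than the slack permits, and group $j$ can offset at most $\Delta_j+\eta$.

\subsection{Limitations and Future Work}

Like the bound it reproves, our result concerns population distributions and
assumes that the classifier is nearly optimal. It does not say what slack a
trained network achieves. The proof uses \eqref{eq:slack} only on average over
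the failure set. That average is a difference of two accuracies, so estimating
it on held-out data is a natural next step.

\section{Conclusion}

The success bound for collective action with several groups follows from
comparing the classifier with one patched competitor. The comparison gives the
constants of \cite{KKVS25} under the margin condition used there. It also gives
sharp bounds under total variation, where the printed constants fail.

\appendix

\section{Notation Table}\label{app:notation}

\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{In \cite{KKVS25}}\\
\midrule
$g,\ y^*$ & Signal and target of the collective & $g_1,\ y_1^*$\\
$\alpha_0$ & Mass of unedited data & $1-\alpha$\\
$S$ & Success rate & $S(\alpha_1)$\\
$\Delta_j$ & Gap of $\cP_j$ on the signal set $\cX_1$ & $\Delta_1^j(y_1^*)$\\
$\eta$ & Slack of the classifier & $\epsilon_1/(1-\epsilon_1)$\\
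$B$ & Inputs in $\cX_1$ that are not classified as $y^*$ & \\
$G(\cQ)$ & Accuracy gained under $\cQ$ by predicting $y^*$ on $B$ & \\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:label}}\label{app:label}

\begin{restated}
If the collective uses the feature-label strategy and $f$ has slack
$\eta\in[0,1)$, then
\[
S\ \ge\ 1-\sum_{j\ne1}\frac{\alpha_j}{\alpha_1}\,\cP_j(\cX_1)\,
\frac{\Delta_j+\eta}{1-\eta}.
\]
\end{restated}

\begin{proof}
Let $B=\{x\in\cX_1:f(x)\ne y^*\}$. Overwriting $f$ with $y^*$ on $B$ changes its
accuracy under a distribution $\cQ$ by
\[
G(\cQ)=\sum_{x\in B}\big(\cQ(x,y^*)-\cQ(x,f(x))\big).
\]
Every label under $\cP_1$ is $y^*$, so $G(\cP_1)=\cP_1(B)$. The definitions of
gap and slack give $G(\cP_j)\ge-\Delta_j\cP_j(B)$ and $G(\cP)\le\eta\,\cP(B)$.
Since $G$ is linear and $\cP=\sum_j\alpha_j\cP_j$,
\begin{equation}\label{eq:chain}
\alpha_1\cP_1(B)-\sum_{j\ne1}\alpha_j\Delta_j\cP_j(B)
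\ \le\ G(\cP)\ \le\
\eta\,\alpha_1\cP_1(B)+\eta\sum_{j\ne1}\alpha_j\cP_j(B).
\end{equation}
Hence $(1-\eta)\alpha_1\cP_1(B)\le\sum_{j\ne1}\alpha_j(\Delta_j+\eta)\cP_j(B)$.
Finally, $\cP_1(B)=1-S$ and $\cP_j(B)\le\cP_j(\cX_1)$.
\end{proof}

For $\eta=\epsilon/(1-\epsilon)$, we have
$\frac{\Delta_j+\eta}{1-\eta}=\frac{(1-\epsilon)\Delta_j+\epsilon}{1-2\epsilon}$,
which gives \eqref{eq:source}.

\section{Proof of Theorem~\ref{thm:only}}\label{app:only}

\begin{proof}
Keep $B$ and $G$ as above. Write $\cP_1(B)=m+m'$, where $m$ is the part with
label $y^*$. Then
\[
m=\Pr_{(x,y)\sim\cP_0}[g(x)\in B,\ y=y^*]\ \ge\ p\,(1-S)
\qquad\text{and}\qquad G(\cP_1)\ge m-m'.
\]
Using this bound on $G(\cP_1)$ on the left of \eqref{eq:chain} gives
\[
(1-\eta)\,\alpha_1m\ \le\
\sum_{j\ne1}\alpha_j(\Delta_j+\eta)\cP_j(\cX_1)+(1+\eta)\,\alpha_1m'.
\]
If the remaining members move outside $\cX_1$, then $m'=0$. If they keep their
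data, then $m'\le(1-p)\cP_0(\cX_1)$. Divide by $(1-\eta)\alpha_1p$.
\end{proof}

\paragraph{Relation to the earlier feature-only bound.}
Take $\eta=\epsilon/(1-\epsilon)$ and suppose that $p(1-\epsilon)>\epsilon$. We
have $\Delta_0\le1-p$ and $p(1-2\epsilon)\ge p(1-\epsilon)-\epsilon$. The first
part of Theorem~\ref{thm:only} therefore implies
\[
S\ge1-\frac{\alpha_2}{\alpha_1}\,\cP_2(\cX_1)\,
\frac{(1-\epsilon)\Delta_2+\epsilon}{p(1-\epsilon)-\epsilon}
-\frac{1-\alpha}{\alpha_1}\,\cP_0(\cX_1)\,
\frac{(1-\epsilon)(1-p)+\epsilon}{p(1-\epsilon)-\epsilon}.
\]
Theorem~4 of \cite{KKVS25} omits the $+\epsilon$ in the $\cP_2$ term, and it has
$(1-\alpha)/\alpha$ in the $\cP_0$ term. Both corrections are necessary, even
under the slack condition. To see this, take $\cX=\{s,u\}$, $\cY=\{0,1\}$,
$g\equiv s$ and $y^*=1$.
\begin{itemize}
\item Let $\cP_0$ be supported on $u$ and $\cP_2$ on $s$, both with uniform
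labels, so that $p=1/2$. Let $\alpha_1=\alpha_2$ and $\epsilon=1/4$. Then
$\cP(1\mid s)-\cP(0\mid s)=1/3=\eta$, so $f(s)=0$ is allowed and gives $S=0$. The
printed bound is $1$.
\item Let $\cP_0(s)=1/4$ and $\cP_0(1\mid x)=p=1/3$, and let $\cP_2$ be supported
on $u$. Let $\alpha_1=1/10$, $\alpha=1/2$ and $\epsilon=0$. Then
$\cP(s,1)=9/120<10/120=\cP(s,0)$, so $S=0$. The printed bound is $1/2$.
\end{itemize}

\section{Proofs of Propositions~\ref{prop:false}--\ref{prop:sharp}}\label{app:tv}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $\cX$ be a single point, so that the joint and conditional assumptions
coincide. Let $\cY=\{0,1\}$ and $y^*=1$, and let $\cP_0=\cP_2$ be uniform. Both
gaps are $0$ and both overlaps are $1$. Since $0<\epsilon<1/2$, we can choose
\[
\frac{\epsilon}{1-\epsilon}<\alpha_1<2\epsilon,
\]
together with any $\alpha_2\in[0,1-\alpha_1]$. Under $\cP$, label $1$ has
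probability $(1+\alpha_1)/2$. Move mass $\epsilon$ from label $1$ to label $0$ to
obtain $\cP'$. Because $\alpha_1<2\epsilon$, the unique maximizer of $\cP'$ is
$0$, and so $S=0$. However, the right side of \eqref{eq:source} is
\[
1-\frac{1-\alpha_1}{\alpha_1}\cdot\frac{\epsilon}{1-2\epsilon}
=\frac{\alpha_1(1-\epsilon)-\epsilon}{\alpha_1(1-2\epsilon)}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Under the conditional assumption, each label probability moves by at most
$\epsilon$. So $f$ has slack $2\epsilon$, and Theorem~\ref{thm:label} gives
\eqref{eq:cond}.

Under the joint assumption, $G(\cP')\le0$ because $f$ is Bayes optimal for
$\cP'$. Since $G$ is a difference of the probabilities of two events,
$G(\cP)\le G(\cP')+2\epsilon\le2\epsilon$. The left inequality of
\eqref{eq:chain} holds for every classifier, and now gives \eqref{eq:joint}.
\end{proof}

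\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $\xi_0,\xi_2$ for the prescribed overlaps and $1-q\in[0,1]$ for the bound
to be attained. Take $\cX=\{s,t,u,v\}$, $\cY=\{0,1\}$ and $y^*=1$. Set $g(u)=s$
and $g(t)=g(v)=t$, and let $\cP_0(s)=\xi_0$ and $\cP_0(t)=0$.
\begin{itemize}[nosep]
\item If $q\ge1/2$, set $g(s)=s$, $\cP_0(u)=q-\xi_0$ and $\cP_0(v)=1-q$.
\item If $q<1/2$, set $g(s)=t$, $\cP_0(u)=q$ and $\cP_0(v)=1-q-\xi_0$.
\end{itemize}
In both cases $\cX_1=\{s,t\}$ and $\cP_1(s)=q$. Let $\cP_2$ put mass $\xi_2$ on
$s$ and the rest on $u$. For $j\in\{0,2\}$, let $\cP_j(0\mid x)=(1+\Delta_j)/2$.
The overlaps and gaps are then as prescribed.

Let $f(s)=0$ and $f(t)=1$, and let $f$ be Bayes optimal at $u$ and $v$. Then
$S=1-q$. Only label $1$ occurs at $t$, so it remains to check the hypothesis at
$s$. Put
\[
d=\cP(s,1)-\cP(s,0)=\alpha_1q-\sum_{j\ne1}\alpha_j\xi_j\Delta_j .
\]
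For Theorem~\ref{thm:label}, the choice of $q$ gives $d=\eta\,\cP(s)$, so $f$ has
slack $\eta$. For \eqref{eq:cond} it gives $d=2\epsilon\,\cP(s)$, and for
\eqref{eq:joint} it gives $d=2\epsilon$. In these two cases, move mass $d/2$ from
$(s,1)$ to $(s,0)$. Label $0$ becomes a maximizer at $s$, and the conditional or
joint distance, respectively, is $\epsilon$.
\end{proof}

\section{Extension to Many Collectives}\label{app:many}

Let $\cP=\sum_{j=0}^n\alpha_j\cP_j$. The proofs of Theorems~\ref{thm:label}
and~\ref{thm:only} and Proposition~\ref{prop:tv} never use the number of terms in
$\sum_{j\ne1}$, so these results hold as written for every $n$.

Under the slack condition, a group $j\ge2$ whose labels on $\cX_1$ all equal
$y^*$ can be left out of the sum. Indeed, it contributes
$\alpha_jG(\cP_j)=\alpha_j\cP_j(B)$ to $G(\cP)$, and only $\eta\alpha_j\cP_j(B)$
to the right side of \eqref{eq:chain}. Taking $\eta=2\epsilon$, and using
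$\Delta_j\le1$ for the remaining collectives, recovers \cite[Theorem~1]{BGN25}.

\end{document}
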